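# Fairness in Repeated Matching: Short Proofs for the Maximin Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In repeated matching, each agent receives one good per round from a fixed set, and the maximin objective asks that the smallest accumulated value be as large as possible. Lim, Neoh and Teh proved that this problem is NP-complete and hard to approximate for every horizon $T\ge2$, even when all values lie in $\{0,\frac12,1\}$. We give a short proof of this theorem. One reduction handles all horizons and the approximation gap, and it needs no decomposition of allocations into matchings. We also give short proofs of their five other general theorems on optimal and anytime optimal sequences. In doing so, we reduce both additive approximation errors and establish the hardness of anytime optimality with two rounds and bounded values.

## 1 Introduction

Radio channels, processors and work shifts are handed to the same users again and again. A single assignment may have to treat someone poorly, but over many rounds a planner can compensate that user. A natural goal is to maximize the total value of the worst-off user, either at a deadline or after every round.

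Lim, Neoh and Teh [2025], henceforth LNT, studied the complexity of both goals. Their starting point, which we take as their main theorem, is that the first goal is intractable for every horizon $T\ge 2$, already with three possible values. This result motivates their approximation and parameterized algorithms. We simplify its proof, and then the proofs of the general results that accompany it.

### 1.1 Our Results

Our theorems carry the same numbers as their counterparts in LNT. No result of that paper is assumed.

In Section 3, we consider optimality at the last round. LNT prove Theorem 3.1 with three constructions:

- a gadget with three agents and three goods per variable, for $T=2$;
- a reduction from two rounds to $T$ rounds, which relies on Birkhoff decompositions of allocations;
- a separate padding step for inapproximability.

We use one construction, with one good per literal, and let the *rounds* in which that good is available represent the occurrences of the literal. Each agent then needs only one good, possibly twice, so the schedule can be written down directly.

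In the same section, we lower the additive approximation error from $mU$ to $nU$, where $n$ is the number of agents, $m\ge n$ is the number of goods, and $U$ is the largest value. We also obtain fixed-parameter tractability in $n$ from the pigeonhole principle, with no characterization of Pareto optimal matchings.

In Section 4, we turn to anytime optimality. For two agents, one invariant replaces an extremal existence argument and a separate analysis of a greedy algorithm. We derive coNP-hardness from Theorem 3.1, with $T=2$ and values in $\{0,\dots,5\}$. LNT announce two rounds in their introduction, but their reduction from 3-Partition uses three. Finally, we lower the anytime approximation error from $5mU$ to $nU$.

LNT state their two approximation guarantees for particular algorithms; ours are attained by different rounding rules. We do not revisit the special cases in their Section 5.

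### 1.2 Related Work

**Repeated matching.** The model and the six problems come from LNT, who build on Caragiannis and Narang [2024]. We borrow four of LNT's ideas: single-minded agents who use up rounds of a good, the linear relaxation, an integer program with one variable per matching, and a three-agent example. Adams and Segal-Halevi [2026] study ordinal fairness after every round.

**Santa Claus problem.** For one-shot maximin allocation, Bezáková and Dani [2005] proved that factors below 2 are NP-hard to achieve. Chakrabarty et al. [2009] and Chan et al. [2016] extended this to restricted instances. For three-valued instances, see Fitzsimmons et al. [2024] and Vu et al. [2026]. Padding a suitable one-shot instance gives another route to Theorem 3.1, but that route needs both the one-shot reduction and a step that schedules bundles of different goods.

Our reduction follows a standard pattern for bounded-occurrence SAT, in which a variable absorbs the supply of one literal and leaves the other to the clauses. Versions of it appear in Ebenlendr et al. [2008], Amanatidis et al. [2021] and Fitzsimmons et al. [2024].

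**Rounding and apportionment.** The selection rule in Theorem 4.4 is the upper-quota condition of Balinski and Young [1975]; see also Tijdeman [1980]. Confining a running difference to an interval, as in Theorem 4.1, is the device behind the line-drawing algorithm of Bresenham [1965]. Truncating preference lists to length $n$, as in Theorem 3.4, is folklore.

## 2 Preliminaries

**Matchings and valuations.** An instance has agents $N=\{1,\dots,n\}$, goods $G=\{g_1,\dots,g_m\}$ with $m\ge n$, a horizon $T$, and rational values $u_i(g)\ge0$. Put $U=\max_{i,g}u_i(g)$. A *matching* is an injection $M:N\to G$. It *dominates* $M'$ if $u_i(M(i))\ge u_i(M'(i))$ for all $i$.

**Objective.** For a sequence of matchings $S=(M^1,M^2,\dots)$, let
$$v_i^t(S)=\sum_{s=1}^t u_i(M^s(i)),\qquad b^t(S)=\min_{i\in N}v_i^t(S),\qquad \mathsf{OPT}(t)=\max_S b^t(S).$$
We call $S$ *optimal* if $b^T(S)=\mathsf{OPT}(T)$, and *anytime optimal* if $b^t(S)=\mathsf{OPT}(t)$ for all $t\le T$. The algorithms of Section 3 list matchings with multiplicities. Those of Section 4 output one matching per round, each in polynomial time.

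**Classical tools.** The hardness reductions use only the first of the following facts.

- **(F1)** Satisfiability is NP-hard for CNF formulas in which every variable occurs twice positively and once negatively. LNT start from the same restriction. Appendix A recalls the argument, which is due to Tovey [1984].
- **(F2)** Rational linear programs can be solved, and a vertex of a nonempty rational polytope found, in polynomial time [Schrijver, 1986].
- **(F3)** A rational *bistochastic* matrix (square and nonnegative, with all row and column sums 1) can be written in polynomial time as a convex combination of permutation matrices [Birkhoff, 1946].
- **(F4)** For a rational system of linear inequalities with $p$ variables and encoding length $L$, one can find an integer solution, or decide that none exists, in time $f(p)L^{O(1)}$ for a computable function $f$ [Lenstra, 1983; Kannan, 1987].

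## 3 Finding Optimal Sequences

We first prove the main theorem, and then treat approximation and parameterized complexity.

### 3.1 Hardness Results

> **Egalitarian Repeated Matching (ERM)**
>
> **Input:** An instance and a rational threshold $\kappa$.
>
> **Question:** Does $\mathsf{OPT}(T)\ge\kappa$ hold?

**Theorem 3.1.** *For every $T\ge2$, ERM is NP-complete, even with values in $\{0,\frac12,1\}$. On such instances it is NP-hard to distinguish $\mathsf{OPT}(T)\ge1$ from $\mathsf{OPT}(T)\le\frac12$.*

Thus no approximation factor below 2, and in particular no PTAS, is possible unless P = NP. This is the sense in which LNT state and prove APX-hardness.

*Proof.* The sequence itself certifies membership in NP. (Appendix A covers the case where $T$ is part of the input in binary.)

Let $\Phi$ be a formula as in (F1). Write $o(\ell)$ for the number of occurrences of the literal $\ell$, so that $o(x)=2$ and $o(\bar x)=1$. Create one good for each literal, and the following agents:

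- for each clause, an agent who values each of its literals at $1$;
- for each variable $x$, an agent who values $x$ at $\frac12$ and $\bar x$ at $1$;
- for each literal $\ell$, a group of $T-o(\ell)$ *blockers* who value $\ell$ at $1$.

Add one spare good per agent. All unspecified values are $0$. Every total is a multiple of $\frac12$, so it suffices to show that $\Phi$ is satisfiable if and only if $\mathsf{OPT}(T)\ge1$.

$(\Rightarrow)$ Fix a satisfying assignment, and let each clause select one of its true literals. Give each good $\ell$ to its blockers in the last $T-o(\ell)$ rounds, one round each. If $\ell$ is false, give it to its variable's agent in the first $o(\ell)$ rounds. If $\ell$ is true, use those rounds to give it once to each of the at most $o(\ell)$ clauses that selected it.

Every agent uses a single literal, so nobody receives two goods in one round. In her remaining rounds, each agent takes her spare good. Every total is $1$.

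$(\Leftarrow)$ Suppose every total is at least $1$. Each blocker takes her literal at least once, which leaves $x$ available in at most two rounds and $\bar x$ in at most one. If the agent of $x$ ever receives $\bar x$, she exhausts it, and we set $x$ to true. Otherwise she must receive $x$ twice, which exhausts it, and we set $x$ to false.

In both cases, no clause agent receives the false literal. Every clause agent receives some literal of her clause, so every clause is satisfied. ∎

### 3.2 Approximation Algorithm

Both additive guarantees follow from one lemma.

**Lemma 3.2.** *One can compute in polynomial time matchings $M_1,\dots,M_d$ and positive weights $\alpha_1,\dots,\alpha_d$, summing to $1$, with the following property. For every $t$, any sequence $S$ of $t$ matchings from this list that uses each $M_k$ at most $\alpha_kt+1$ times satisfies $b^t(S)\ge\mathsf{OPT}(t)-nU$.*

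*Proof.* By linear programming, find an $m\times m$ bistochastic matrix $B$ maximizing $\min_{i\in N}\sum_jB_{ij}u_i(g_j)$, and call the maximum $b^*$. Extending the matchings of an optimal $t$-round sequence to permutation matrices and averaging them shows that $\mathsf{OPT}(t)\le tb^*$.

Decompose $B$ by (F3). The first $n$ rows of the permutation matrices give matchings $M_k$ for which the polytope
$$\Big\{\alpha\ge0:\ \sum_k\alpha_k=1,\quad \sum_k\alpha_ku_i(M_k(i))\ge b^*\ \text{ for all }i\in N\Big\}$$
is nonempty. Take a vertex $\alpha$. There are $n+1$ constraints besides nonnegativity, so $\alpha$ has $d\le n+1$ positive coordinates. Keep only these.

Suppose $S$ uses $M_k$ exactly $c_k\le\alpha_kt+1$ times. Fix an agent $i$, and put $w_k=u_i(M_k(i))$ and $W=\max_kw_k$. Since $\sum_k(c_k-\alpha_kt)=0$,
$$tb^*-v_i^t(S)\ \le\ \sum_k(\alpha_kt-c_k)w_k\ =\ \sum_k(c_k-\alpha_kt)(W-w_k)\ \le\ \sum_k(W-w_k).$$
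The last sum has at most $n+1$ terms, each at most $U$, and one of them is zero. ∎

**Theorem 3.3.** *A sequence $S$ with $b^T(S)\ge\mathsf{OPT}(T)-nU$ can be computed in polynomial time.*

*Proof.* Take $\lceil\alpha_kT\rceil$ copies of each $M_k$ from Lemma 3.2, and discard matchings until $T$ remain. ∎

### 3.3 Fixed-Parameter Tractable (FPT) Algorithm

**Theorem 3.4.** *ERM is FPT in the number of agents, and so is computing an optimal sequence.*

*Proof.* Let $L_i$ consist of agent $i$'s $n$ most valuable goods, with ties broken arbitrarily. Suppose a matching gives $i$ a good outside $L_i$. The other agents hold at most $n-1$ goods of $L_i$, so $i$ can move to a free one without loss. Treating each agent in turn, we see that every matching is dominated by one in
$$\mathcal M=\{M: M(i)\in L_i\text{ for all }i\in N\}.$$
Hence $\mathsf{OPT}(T)\ge\kappa$ if and only if there are integers $X_M\ge0$ with
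$$\sum_{M\in\mathcal M}X_M=T,\qquad \sum_{M\in\mathcal M}X_M\,u_i(M(i))\ge\kappa\quad\text{for all }i\in N.$$
This system has at most $n^n$ variables, so (F4) applies. To find an optimal sequence, scale the values to integers and run a binary search on $\kappa$. ∎

The program of LNT has at most $n!+1$ variables. Both bounds are $2^{O(n\log n)}$.

## 4 Anytime Optimality

We now require optimality after every round. With two agents, it is enough to keep their totals close.

**Theorem 4.1.** *Every instance with $n=2$ has an anytime optimal sequence, and one can be computed in polynomial time.*

*Proof.* Rank each agent's goods by value, breaking ties arbitrarily. Let $P$ be the matching obtained when agent 1 picks first and agent 2 second, and let $Q$ be obtained from the opposite order.

Every matching is dominated by $P$ or $Q$. Indeed, if the agents' top goods differ, then $P$ gives each her top good. If they coincide, a matching that denies this good to agent 2 is dominated by $P$, and one that denies it to agent 1 is dominated by $Q$. So we need only compare sequences made of $P$ and $Q$.

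Let $(p_1,p_2)$ and $(q_1,q_2)$ be the agents' values under $P$ and $Q$. If $p_1\le p_2$, repeating $P$ gives $b^t=tp_1$, which is the most agent 1 can receive. The case $q_2\le q_1$ is symmetric. So assume that $p_1>p_2$ and $q_2>q_1$.

Put $\delta_1=p_1-q_1\ge0$ and $\delta_2=q_2-p_2\ge0$. We maintain the following invariant, which holds at $t=0$:
$$-\delta_2\ \le\ v_1^t-v_2^t\ \le\ \delta_1. \tag{1}$$
Playing $P$ increases the difference, and we play it whenever the result is at most $\delta_1$. Otherwise we play $Q$. This decreases the difference, to a value exactly $\delta_1+\delta_2$ below the one $P$ would have produced, and hence above $-\delta_2$. Thus (1) is preserved.

Now compare our first $t$ rounds with any other $t$-round sequence of $P$ and $Q$. With equally many copies of $P$, the totals are the same. With fewer, agent 1 receives at most $v_1^t-\delta_1$. With more, agent 2 receives at most $v_2^t-\delta_2$. By (1), both quantities are at most $\min(v_1^t,v_2^t)$. ∎

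With three agents, the first two rounds can conflict.

**Example 4.2** (the instance of LNT's Proposition 4.2). Agents $a_1,a_2,a_3$ (rows) value goods $h_1,h_2,h_3$ (columns) according to
$$\begin{bmatrix}5&2&1\\3&3&2\\2&5&1\end{bmatrix},$$
and value any other good at $0$. We write a matching as the triple of goods given to $a_1,a_2,a_3$, and record three facts.

- **(a)** In the first round, one of these agents misses both $h_1$ and $h_2$, and so receives at most $2$. If all three receive at least $2$, then $a_2$ takes $h_3$, and her total after two rounds is at most $5$.
- **(b)** The sequence $(h_1,h_3,h_2),(h_1,h_2,h_3)$ gives totals $(5,2,5)$ after one round and $(10,5,6)$ after two.
- **(c)** The sequence $(h_1,h_2,h_3),(h_3,h_1,h_2)$ gives totals $(6,6,6)$ after two rounds.

Inside a larger instance, this conflict matters only if all the other agents can also reach $6$. By Theorem 3.1, that is hard to decide.

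**Theorem 4.3.** *Deciding whether an anytime optimal sequence exists is coNP-hard, even when $T=2$ and all values lie in $\{0,1,\dots,5\}$.*

*Proof.* Build the instance of Theorem 3.1 from $\Phi$ with $T=2$, and replace every value $u$ by $2+2u\in\{2,3,4\}$. Call the result $\mathcal J$, and let $\beta$ be its two-round optimum. Then $\beta\ge6$ if $\Phi$ is satisfiable, and $\beta\in\{4,5\}$ otherwise.

Place Example 4.2 beside $\mathcal J$, with all values between the two parts equal to $0$. By (a) and (b), the combined instance has $\mathsf{OPT}(1)=2$.

If $\Phi$ is satisfiable, then $\mathsf{OPT}(2)\ge6$ by (c). By (a), no sequence is optimal in both rounds.

If $\Phi$ is unsatisfiable, then $\mathsf{OPT}(2)\le\beta$. Indeed, either the agents of $\mathcal J$ use only goods of $\mathcal J$, or one of them ends with at most $4\le\beta$. Running an optimal sequence for $\mathcal J$ alongside the sequence in (b) gives $b^1=2$ and $b^2=\beta$, which is anytime optimal. ∎

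An approximately anytime optimal sequence, however, always exists.

**Theorem 4.4.** *A sequence $S$ with $b^t(S)\ge\mathsf{OPT}(t)-nU$ for all $t\le T$ can be computed in polynomial time.*

*Proof.* Take the matchings and weights of Lemma 3.2. In round $t$, play any $M_k$ that has so far been used fewer than $\alpha_kt$ times. One exists, because the counts sum to $t-1$ while the numbers $\alpha_kt$ sum to $t$. By induction, each $M_k$ has been used at most $\alpha_kt+1$ times after round $t$. The lemma therefore applies to every prefix. ∎

## 5 Conclusion

We proved the hardness of egalitarian repeated matching, for all horizons and with its approximation gap, by one reduction in which rounds represent occurrences of literals. The same reduction yields the hardness of anytime optimality with two rounds. The algorithms need only a pigeonhole argument, an interval invariant and upper-quota rounding, together with classical tools.

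We have not tried to optimize the additive error. It would be interesting to know whether an error of $O(U)$ can be guaranteed in all rounds simultaneously.

## Appendix A: Standard Facts Used in Section 3.1

**The restriction in (F1).** Start with any CNF formula. If a variable $z$ occurs $k$ times, replace its occurrences by new variables $z_1,\dots,z_k$, and add the clauses $\bar z_j\vee z_{j+1}$ with indices modulo $k$. These clauses force the copies to agree, so satisfiability is unchanged. For $k=1$ the added clause is a tautology, which our reduction allows. Each $z_j$ now occurs three times and with both signs. Exchange the names $z_j$ and $\bar z_j$ whenever the negative literal occurs twice.

**Membership in NP for a binary horizon.** Extend the matchings of a sequence to $m\times m$ permutation matrices and add them. The result is a nonnegative integer matrix $A$ whose rows and columns all sum to $T$, and agent $i$'s total is $\sum_jA_{ij}u_i(g_j)$. Conversely, every such matrix is a sum of $T$ permutation matrices [Kőnig, 1916]. Hence $A$ is a certificate that can be checked in polynomial time.
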